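# Breaking the 1/L Utility Gap of Rateless Network Control by Packet Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Koksal, Lee, and Shroff showed that a downlink with imperfect or no channel state information (CSI) can come within $O(1/L)$ of its optimal utility by using rateless codes of average block-size $L$. We improve this rate by letting two consecutive codewords share a packet. With ordinary acknowledgments (ACKs) as the only decoding feedback, we obtain a gap of $O(L^{-3/2})$. Every block-size is at most $L$, and there are at most $\theta/L$ ACKs per packet, for any fixed $\theta>1$. If receivers may also signal before decoding, a budget of $\theta/L$ signals per packet gives a gap of $O(L^{-\lfloor\theta\rfloor-1/2})$ for every non-integer $\theta>1$. Under two non-degeneracy conditions, we prove that this order is optimal among packet-sharing schemes, and that $1/L$ is optimal in the original class of schemes, which has no sharing. All results are for i.i.d. block fading and the mutual information accumulation model, with packets divisible in arbitrary fractions.

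## I. Introduction

A transmitter without accurate CSI cannot match its code-rate to the channel. Rateless codes avoid this choice: coded packets are sent until the receiver has collected enough mutual information and returns an ACK. Long codewords use the channel efficiently, but they cost decoding complexity and delay. This raises the question of *how quickly the network utility can approach its optimum as the block-size grows, when feedback is rare.*

Sun, Koksal, Lee, and Shroff [1] designed a scheme that jointly controls coding, power, scheduling, and admission. Their Theorem 2 gives a utility within $O(1/L)$ of that of infinite block-size codes, where $L$ is the time-average block-size. A loss of the same order appears in the unicast throughput region of [2]. In both works the loss comes from overshoot: the last packet of a codeword supplies more information than the decoder needs.

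Overshoot has also been studied for point-to-point hybrid ARQ, in the model of Caire and Tuninetti [3]. Szczecinski, Correa, and Ahumada [4] optimized the retransmission lengths numerically. They found a long first transmission followed by increments that shrink and then grow, and our allocation has the same shape. The related choice of a few decoding times for memoryless channels is treated in [5]. Jabi, El Hamss, Szczecinski, and Piantanida [6] let two codewords time-share a fading block and computed policies by dynamic programming. Our packet sharing is their time-sharing mode. Trillingsgaard and Popovski [7] enlarge the message during transmission, using delayed channel feedback in every slot. As far as we know, earlier work gives neither an $o(1/L)$ utility gap with $O(1/L)$ feedback signals per packet nor a matching converse.

There are two difficulties. First, the transmitter does not know how much information the decoder still needs, and small increments take many packets. Second, once packets are shared, the feedback for one codeword reveals the channel seen by others, so a converse cannot treat codewords separately. Our contributions are as follows.

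- We give a packet-sharing scheme with at most $q$ feedback signals per codeword, block-sizes at most $L$, backlog at most $V+1$, and utility gap $O(L^{-q-1/2}+1/V)$ for $V\ge 2L+2$ (Theorem 1). It needs only the channel assumptions of [1]. For $q=1$, the only signal is the ACK.
- Under two non-degeneracy conditions, we show that every scheme of the type considered in [1] has gap $\Omega(1/L)$ (Theorem 2). This settles the order of the problem posed there, and shows that a faster rate requires a larger class of schemes.
- Under the same conditions, we prove a converse for packet sharing with any number of simultaneous codewords and any signaling rule (Theorem 3). With $\theta/L$ signals per packet and $\theta>1$ not an integer, the optimal gap is $\Theta(L^{-\lfloor\theta\rfloor-1/2})$.

## II. Problem Formulation

We use the channel model of [1]. One transmitter serves $S$ receivers. The pairs $(h_s[t],\hat h_s[t])$ of channel state and estimate take values in a Euclidean space, are i.i.d. over slots, and are independent over receivers. Receiver $s$ knows $h_s[t]$. The transmitter sees $\hat{\mathbf h}[t]$ and knows the conditional law of $h_s$ given $\hat h_s$.

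In slot $t$, the transmitter sends a packet of $K$ symbols to receiver $c[t]$ with power $P[t]$, or idles with $c[t]=P[t]=0$. For given $P_{peak},P_{av}>0$,
$$0\le P[t]\le P_{peak},\qquad \limsup_{T\to\infty}\frac1T\sum_{t<T}P[t]\le P_{av}.\tag{1}$$

The mutual information per symbol, $I(h,P)\le I_{\max}$, is concave and non-decreasing in $P$, with $I(h,0)=0$. We measure data in units of $KI_{\max}$ bits and define
$$X_s[t]=1_{\{c[t]=s\}}\frac{I(h_s[t],P[t])}{I_{\max}}\in[0,1],\qquad \mu_s(\hat h_s,P)=\frac{E\{I(h_s,P)\mid\hat h_s\}}{I_{\max}}.$$
The transmitter knows the conditional mean $\mu_s[t]=1_{\{c[t]=s\}}\mu_s(\hat h_s[t],P[t])$ of $X_s[t]$. As in [1], the slope of $\mu_s(\hat h_s,\cdot)$ at zero is at most a constant $C$. Hence this function is $C$-Lipschitz and at most $CP$.

### A. Rateless Codes and Queues

A codeword is *opened* with its first packet, at which time its message size is fixed. Each packet is divided among finitely many open codewords of the scheduled receiver. The fractions sum to one and are known to that receiver. A codeword with fraction $\alpha$ collects $\alpha X_s[t]$ units of information. As in [1], we omit the reception overhead.

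The transmitter may *close* codewords at the end of a slot. A closed codeword can count as *delivered* only if it has collected at least its message size. A codeword that is not delivered is *lost*, and its data stay in the queue. The *waste* of a codeword is the information it collected minus the data it delivered.

Let $d_s[t]$ and $\omega_s[t]$ be the delivered data and the waste of the codewords of receiver $s$ closed in slot $t$. Following [1], the encoder queue evolves as
$$Q_s[t+1]=(Q_s[t]-d_s[t])^++x_s[t],\qquad Q_s[0]=0,\tag{2}$$
where $x_s[t]\in[0,D_s]$ is the admitted data and $D_s>0$.

After each packet addressed to it, a receiver may send one *pulse*, which is a signal with no content. An ACK is a pulse. The decision to send may depend in any way on that receiver's channel history and on the transmissions so far. The transmitter's decisions depend only on the estimates so far, earlier pulses, and private randomness.

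### B. Complexity and Feedback Control

The *block-size* of a codeword is the number of packets sent to its receiver while it is open. Thus a shared packet counts in full for every open codeword. Every scheme must satisfy (1) and $Q_s[T]/T\to0$ with probability one (w.p.1). We compare two classes of schemes.

- **$\Pi_0(L)$, no sharing.** Each receiver has at most one open codeword, which is acknowledged and closed exactly when it becomes decodable. For each receiver served infinitely often, the limit superior of the average block-size is at most $L$ w.p.1. This class contains the schemes of [1].
- **$\Pi(L,\theta)$, packet sharing.** Here $L$ is an integer. Every codeword is closed by the end of the $L$th packet sent to its receiver since it was opened. Moreover, w.p.1, each receiver sends at most $(\theta/L)n_s(T)+o(T)$ pulses before slot $T$, where $n_s(T)$ is the number of packets it has received.

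For comparison, the scheme of [1] uses $1/L$ ACKs per packet.

### C. Utility Maximization Problem

Each utility $U_s$ is concave, non-decreasing, and continuously differentiable, with $U_s(0)=0$ and $U_s'(0)=b_s<\infty$.

A *stationary rule* chooses $(c[t],P[t])$ as a fixed randomized function of $\hat{\mathbf h}[t]$. For such a rule, write
$$r_s=E\mu_s[t],\qquad \sigma_s=\Pr\{c[t]=s\},\qquad \bar P=EP[t].$$
The attainable pairs $(\mathbf r,\bar P)$ form a convex compact set, since this set is the integral of a bounded map with convex compact values [9]. The infinite block-size benchmark of [1] is
$$U^*=\max\Big\{\sum_sU_s(x_s):\ 0\le x_s\le\min(r_s,D_s),\ \bar P\le P_{av}\Big\},\tag{3}$$
where the maximum is over $\mathbf x$ and stationary rules. Fix an optimal $\mathbf x^*$ and an optimal rule. Our goal is to minimize the *gap*
$$\Delta=U^*-\sum_sU_s(\bar x_s),\qquad \bar x_s=\liminf_{T\to\infty}\frac1T\sum_{t<T}x_s[t].$$
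In asymptotic statements, the network and $\theta$ are fixed and $L\to\infty$.

## III. Cross-layer Network Control

After about $L$ packets, the transmitter knows the information collected by a codeword to within order $\sqrt L$. Our scheme crosses this range of uncertainty in order $L$ small steps and gives the rest of each packet to the next codeword. The overshoot is then of order $L^{-1/2}$. Each additional pulse reduces it by a further factor of order $L$.

### A. Network Control Algorithm

Fix an integer $q\ge1$ and a number $\theta>q$. Choose $\eta\in(0,1/4]$ with $q(1+4\eta)/(1-\eta)\le\theta$. For a message size $M$, put
$$W=\sqrt M\ln M,\qquad H=\frac{\eta M}{8q},\qquad a(u)=\frac{M+(u-M)^2}{H\sqrt M}.\tag{4}$$
Choose $M_0=M_0(q,\eta)\ge32$ so that every $M\ge M_0$ satisfies $8\le W\le\eta M$, $H\ge18$, and $a\le1$ on $[M-W,M+W]$.

A *design* consists of a stationary rule with $\bar P\le P_{av}$, target rates $y_s\in[0,\min(r_s,D_s)]$, and message sizes. Receiver $s$ is *active* if $Ly_s\ge2M_0$. The message size of an active receiver must satisfy
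$$(1+3\eta)M_s\sigma_s\le Lr_s\le(1+4\eta)M_s\sigma_s.\tag{5}$$
In particular, $M_s\ge Lr_s/2\ge M_0$.

We drop the index $s$ when discussing one active receiver. The *duration* of a run of its packets is the sum of $\mu[t]$ over the run. For a codeword with fractions $\alpha[t]$, the transmitter tracks $u=\sum\alpha[t]\mu[t]$. The receiver tracks the *residual* $R=M-\sum\alpha[t]X[t]$.

**Packet-Sharing Algorithm (PSA):**

- **Power allocation and scheduling.** Follow the stationary rule, but idle when it selects an inactive receiver.
- **Bulk phase.** A new codeword receives all of each packet that its predecessor does not use. Once $u\ge M-W$, its bulk phase is *completed* and its finishing phase begins. Whenever a bulk phase ends, by completion or by timeout, a new codeword opens with the next packet.
- **Finishing phase.** This phase has $q$ stages. In stage 1, the codeword receives the fraction $a(u)$, evaluated at the current $u$. In stage $k\ge2$, it receives a constant fraction, equal to $6/H$ times its last fraction in stage $k-1$.
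- **Feedback.** Suppose the finishing codeword has just received the fraction $\alpha$. In a stage $k<q$, the receiver sends a pulse if $R\le3\alpha$. In stage $q$, it sends a pulse if $R\le0$. A pulse ends the stage. The $q$th pulse is the ACK, and closes the codeword as delivered.
- **Timeouts.** After any pulse has been processed, an open codeword is closed as lost if it is still in stage 1 with $u\ge M+W$, or is still in a stage $k\ge2$ whose duration has reached $H$, or has been open for $L$ packets.
- **Rate control.** Set $x_s[t]=y_s1_{\{Q_s[t]\le V\}}$ for active receivers, and $x_s[t]=0$ for the others.

### B. Performance Analysis

In *Step One* we bound the waste of one codeword. In *Step Two* we convert this bound into a utility guarantee by a Lyapunov argument [8]. We use two standard facts.

**(F1)** Let $k$ be fixed, let $Z_i$ be measurable with respect to $\mathcal F_{i+k}$ in a filtration $(\mathcal F_i)$, and let $\sup_iEZ_i^2<\infty$. Then $\sum_{i\le n}(Z_i-E\{Z_i\mid\mathcal F_i\})=o(n)$ w.p.1. This is the martingale strong law, applied to each residue class modulo $k$.

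**(F2)** Let $N$ be a martingale that starts at zero, has increments in $[-1,1]$, and has total conditional variance at most $v$. Put $N^*=\sup_i|N_i|$. Doob's inequality and Freedman's inequality [10] give
$$E\{(N^*)^2\}\le4v,\qquad \Pr\{N^*\ge z\}\le2e^{-z^2/(2v+2z)}.$$

#### 1) Step One

**Lemma 1.** *Under PSA, every finishing phase has duration at most $\eta M$. Every bulk phase has duration at most $(1+\eta)M$, and every completed bulk phase has duration at least $(1-\eta)M$. Each codeword is closed by the end of its successor's bulk phase, so a receiver has at most two open codewords.*

*Proof.* Since $|(\ln a)'|\le M^{-1/2}$, the function $a$ varies by a factor of at most 2 on any unit interval. A stage 1 packet moves $u$ to $u'=u+a(u)\mu[t]\le u+1$, so
$$\mu[t]\le2\int_u^{u'}\frac{dz}{a(z)}.$$
Stage 1 therefore has duration at most $2\int_{\mathbb R}dz/a(z)=2\pi H$. Each later stage has duration at most $H+1\le 2H$. The total is at most $8qH=\eta M$.

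A completed bulk phase has duration at least $M-W\ge(1-\eta)M>\eta M$, so the predecessor has closed by its end. If a bulk phase instead times out after $L$ packets, the predecessor has closed because it is older.

Finally, the duration of a bulk phase is its final value of $u$ plus the part given to the predecessor. This is at most $(M-W+1)+\eta M$. ∎

Let $\Omega_j$ be the waste of the $j$th codeword. Let $\mathcal F_j$ be the history up to the end of the bulk phase of codeword $j-1$.

**Lemma 2.** *There is a constant $B_0=B_0(q,\eta)$ such that*
$$E\{\Omega_j\mid\mathcal F_j\}\le B_0M^{1/2-q}.$$
*Moreover, $\sup_jE\Omega_j^2<\infty$.*

*Proof.* We condition on $\mathcal F_j$ throughout. Let $N$ be the martingale $\sum\alpha[t](X[t]-\mu[t])$ over the packets of the codeword, so that $R=M-u-N$. Since $0\le X[t]\le1$, each increment has conditional variance at most $\mu[t]$. By Lemma 1, the life of the codeword has duration at most $(1+2\eta)M\le2M$. Hence
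$$E\{(N^*)^2\}\le8M,\qquad \Omega_j\le2M+N^*.\tag{6}$$
This proves the second claim.

Let $\mathcal G$ be the event that the following three statements hold.

1. $N^*<W/2$.
2. Within each stage $k\ge2$, all partial sums of $X[t]-\mu[t]$ are smaller than $H/2$ in absolute value.
3. The $L$ packets to this receiver that begin with the codeword's first packet have duration greater than $(1+2\eta)M$.

In the third statement, the summands are i.i.d. in $[0,1]$, and by (5) their total mean lies in $[(1+3\eta)M,2M]$. By (F2) and the Chernoff bound,
$$\Pr(\mathcal G^c)\le2e^{-(\ln M)^2/20}+2qe^{-H/20}+e^{-\eta^2M/4}.$$
By (6) and the Cauchy–Schwarz inequality, $E\{\Omega_j1_{\mathcal G^c}\}$ decays faster than any power of $M$. It remains to bound the waste on $\mathcal G$.

*No timeout occurs on $\mathcal G$.* By the third statement, the codeword closes before its $L$th packet. If $u\ge M+W$ in stage 1, the first statement gives $R<0$, so a pulse is sent. A stage $k\ge2$ starts with $R\le3\alpha'$, where $\alpha'$ is the last fraction of the preceding stage. If its duration reaches $H$, the second statement shows that it has collected more than $(6\alpha'/H)(H/2)=3\alpha'$. Again a pulse is sent.

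*The residual is positive before every finishing packet.* We claim that $R>3\alpha/2$ before each packet of the stages $k<q$ and before the first packet of stage $q$, where $\alpha$ is the fraction in that packet. At the start of stage 1 we have $R>W/2-1\ge3$, so the claim holds. Suppose it holds before a packet of a stage $k<q$.

- If no pulse follows, then $R>3\alpha$ after the packet, and the next fraction is at most $2\alpha$.
- If a pulse follows, then $R>\alpha/2$ after the packet, and the next fraction is $6\alpha/H\le\alpha/3$.

In both cases the claim persists. Within stage $q$, the absence of a pulse means that $R>0$.

*The overshoot is small.* It follows that, on $\mathcal G$, the waste is at most the last fraction used. This fraction is $(6/H)^{q-1}a(u^\circ)$, where $u^\circ$ is the value of $u$ before the last packet of stage 1. Just before that packet we have $0<R\le4$, so $|u^\circ-M|\le N^*+4$. By (6), $E\{(N^*+4)^2\}\le16M+32\le17M$. Therefore
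$$E\{\Omega_j1_{\mathcal G}\}\le\Big(\frac6H\Big)^{q-1}\frac{18M}{H\sqrt M}=3\Big(\frac{48q}{\eta}\Big)^qM^{1/2-q}.\qquad∎$$

#### 2) Step Two

**Theorem 1.** *Let $q\ge1$ be an integer and let $\theta>q$. There is a constant $B$, depending only on $q$ and $\theta$, with the following property. For every integer $L\ge1$, every $V\ge2L+2$, and every design, PSA belongs to $\Pi(L,\theta)$, keeps $Q_s[t]\le V+1$, and satisfies*
$$\bar x_s\ge y_s-\ell(y_s)-\frac1V\quad\text{(w.p.1)},\qquad\text{where }\ \ell(y)=\frac{By}{(1+Ly)^{q+1/2}}.\tag{7}$$
*In particular, the optimal rule with $\mathbf y=\mathbf x^*$ gives*
$$\sum_sU_s(\bar x_s)\ge U^*-\sum_sb_s\left[\frac{Bx_s^*}{(1+Lx_s^*)^{q+1/2}}+\frac1V\right]\quad\text{(w.p.1)}.\tag{8}$$

*Proof.* The power constraint follows from the strong law. The block-size limit holds by construction, and so does the backlog bound, since $y_s\le1$. For inactive receivers, (7) holds whenever $B\ge(1+2M_0)^{q+1/2}$.

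Fix an active receiver. Before slot $T$, it receives $\sigma T+o(T)$ packets of total duration $rT+o(T)$. Bulk phases are disjoint, so by Lemma 1 at most $rT/((1-\eta)M)+o(T)$ of them are completed. Only these codewords cause pulses, and each causes at most $q$. By (5), the number of pulses is at most
$$\frac{q(1+4\eta)}{1-\eta}\cdot\frac{\sigma T}{L}+o(T)\le\frac{\theta}{L}\sigma T+o(T).$$
Thus PSA belongs to $\Pi(L,\theta)$.

At most $\sigma T/L+o(T)\le rT/M+o(T)$ bulk phases time out. Hence at most $3rT/M+o(T)$ codewords are opened before slot $T$. By Lemma 1, $\Omega_j$ is $\mathcal F_{j+2}$-measurable. Lemma 2 and (F1) give
$$\bar\omega:=\limsup_{T\to\infty}\frac1T\sum_{t<T}\omega[t]\le3B_0rM^{-q-1/2}\le3B_0y\,(Ly/2)^{-q-1/2},\tag{9}$$
where we used $M\ge Lr/2$ and $r\ge y$.

We now adapt the auxiliary queue of [1]. Let $Y[t]$ be $Q[t]$ minus the information held by the open codewords. That information was collected in the last $L$ packets, so $Q[t]-L\le Y[t]\le Q[t]$. If $Q[t]\ge d[t]$, then
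$$Y[t+1]=Y[t]+x[t]-X[t]+\omega[t].$$
Otherwise $Y[t+1]\le x[t]\le1$.

Let $\Psi(z)=\frac12((z-1)^+)^2$. This function is convex, and its derivative is 1-Lipschitz and at most $V$ for $z\le V+1$. In both of the cases above,
$$\begin{aligned}\Psi(Y[t+1])&\le\Psi(Y[t]+x[t]-X[t])+V\omega[t]\\&\le\Psi(Y[t])+\Psi'(Y[t])(x[t]-X[t])+\tfrac12+V\omega[t].\end{aligned}$$
If $x[t]\ne y$, then $Q[t]>V$, and so $\Psi'(Y[t])\ge V-L-1\ge V/2$. Hence
$$\frac V2(y-x[t])\le\Psi(Y[t])-\Psi(Y[t+1])+\Psi'(Y[t])(y-X[t])+\tfrac12+V\omega[t].$$
The term $\Psi'(Y[t])(y-X[t])$ is bounded. Its mean given the earlier slots is non-positive, because $y\le r$. Averaging over $t$ and applying (F1) gives $y-\bar x\le1/V+2\bar\omega$.

Since $Ly\ge1$, this bound and (9) prove (7) for a suitable $B$. Inequality (8) follows because $U_s$ is non-decreasing and $b_s$-Lipschitz. ∎

Taking $q=1$ and $V$ of order $L^{3/2}$ gives a gap of $O(L^{-3/2})$ with ACKs alone and backlog $O(L^{3/2})$. The bound in [1] contains a term of order $L/V$, so it needs backlog of order $L^2$ to guarantee a gap of $O(1/L)$. Note also that $\ell(y)\le B/L$ for every $y$, so (8) retains the order $1/L$ uniformly over channel laws.

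For $q=1$, whole symbols suffice. Rounding $a(u)$ up to a multiple of $1/K$ preserves Lemma 1 and adds at most $1/K$ to the waste bound of Lemma 2. This adds at most $12/(KL)$ to the loss in (7), so the order $L^{-3/2}$ persists when $K\ge\sqrt L$.

The optimal design depends on the law of $\hat{\mathbf h}$, which the algorithm of [1] does not use. This knowledge can be dispensed with, although we make no claim about the computational cost of doing so.

**Proposition 1.** *Let $q,\theta,L,V$ be as in Theorem 1, and let $\zeta>0$. There is a scheme in $\Pi(L,\theta)$ that does not use the law of $\hat{\mathbf h}$, keeps $Q_s[t]\le V+1$, and satisfies (8) with $\zeta$ subtracted from the right-hand side.*

*Proof.* See Appendix A. ∎

## IV. Converse Results

A converse needs the channel to be uncertain and slots to be valuable. We first state these two conditions.

**(A1)** For every receiver $s$ and every $\delta\in(0,1)$, there are constants $\beta>0$ and $f<\infty$, a set $\mathcal H_s$ with $\Pr\{\hat h_s\in\mathcal H_s\}\ge1-\delta$, and a set $\Gamma_s$ of channel states, such that the following hold for all $\hat h_s\in\mathcal H_s$ and $P\in[\delta,P_{peak}]$:

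- $\Pr\{h_s\in\Gamma_s\mid\hat h_s\}\ge\beta$;
- given $\hat h_s$ and the event $h_s\in\Gamma_s$, the variable $I(h_s,P)/I_{\max}$ has a density bounded by $f$.

Under (A1), some rule has $\bar P<P_{av}$ and $r_s>0$ for all $s$. By Slater's condition, (3) has multipliers $w_s\ge0$ and $\lambda\ge0$ such that
$$U^*=\sum_s\max_{0\le x\le D_s}[U_s(x)-w_sx]+\lambda P_{av}+Eg(\hat{\mathbf h}),\tag{10}$$
where
$$g=\max_sg_s,\qquad g_s(\hat h_s)=\max_{0\le P\le P_{peak}}[w_s\mu_s(\hat h_s,P)-\lambda P]\ge0.$$

**(A2)** For some such multipliers, either (a) the estimates are independent of the channel states and the constant $g$ is positive, or (b) $g(\hat{\mathbf h})$ is not almost surely constant.

*Example.* Consider i.i.d. Rayleigh fading with $I=\min\{\log_2(1+|h|^2P),I_{\max}\}$. Let $\hat h=\sqrt\rho\,h+\sqrt{1-\rho}\,\hat n$, where $\hat n$ is independent circular Gaussian noise and $0\le\rho<1$. Condition (A1) holds with $\mathcal H_s$ a large disc and $\Gamma_s=\{h:|h|^2P_{peak}\le2^{I_{\max}}-1\}$.

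Suppose also that some receiver has $0<x_s^*<D_s$ and $U_s'(x_s^*)>0$. Then $w_s=U_s'(x_s^*)>0$. The optimal rule attains the maximum defining $g$, and with positive probability it serves $s$ at positive power. Since $\mu_s$ is strictly concave in $P$, this gives $\Pr\{g>0\}>0$. For $\rho=0$, we obtain (A2a). For $\rho>0$, each $g_i$ is strictly increasing in $|\hat h_i|$ wherever it is positive. Hence $g$ has no atom in $(0,\infty)$, and (A2b) holds.

**Theorem 2.** *Under (A1) and (A2), there is a constant $c_0>0$ such that, for all $L\ge1$, every scheme in $\Pi_0(L)$ has $\Delta\ge c_0/L$ w.p.1.*

*Proof.* See Appendices B and C. ∎

**Theorem 3.** *Assume (A1) and (A2). Let $q\ge1$ be an integer and let $0<\theta<q+1$. There are constants $c_1>0$ and $L_0$ such that, for all $L\ge L_0$, every scheme in $\Pi(L,\theta)$ has $\Delta\ge c_1L^{-q-1/2}$ w.p.1.*

*Proof.* See Appendices B and D. ∎

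Theorem 2 matches the upper bound of [1]. Theorem 3 matches Theorem 1 with $V$ of order $L^{q+1/2}$.

**Corollary 1.** *Under (A1) and (A2), the optimal gap over $\Pi_0(L)$ is $\Theta(1/L)$. For every non-integer $\theta>1$, the optimal gap over $\Pi(L,\theta)$ is $\Theta(L^{-\lfloor\theta\rfloor-1/2})$.*

## V. Conclusion

Under (A1) and (A2), a utility loss of order $1/L$ is unavoidable when each receiver is sent one codeword at a time in whole packets. Sharing packets between two codewords lowers the loss to order $L^{-3/2}$. It does so under a hard block-size limit, with an arbitrarily small relative increase in the ACK rate. Each further pulse per codeword gains a factor of order $L$, and these orders are optimal for packet sharing.

We have not optimized the constants, and we do not determine the order at integer values of $\theta$. Our converses do not cover superposition coding or the joint encoding of messages used in [7].

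## Appendix A: Proof of Proposition 1

Let $\Phi(\mathbf y)=\sum_s[U_s(y_s)-b_s\ell(y_s)]$. Enumerate the countably many *candidates* of the following form. The rule is constant on each of finitely many disjoint rational boxes and idles elsewhere. It uses finitely many rational powers, with rational probabilities. The targets $y_s\in[0,\min(1,D_s)]$ are rational, and so are the sizes $M_s\in[M_0,L]$ of the active receivers.

Call a candidate *valid* if $\bar P<P_{av}$, if $y_s<r_s$ whenever $y_s>0$, and if (5) holds strictly for the active receivers. Let $\Phi_0$ be the supremum of $\Phi$ over valid candidates. Then $\Phi_0\ge\Phi(\mathbf x^*)$. To see this, let the optimal rule idle with a small probability, round its powers using the Lipschitz property of $\mu_s$, and approximate its action probabilities in $L^1$ by step functions. Then choose targets slightly below $\mathbf x^*$ and use the continuity of $\Phi$.

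At time $t$, a candidate *passes* if it is among the first $t$ and its validity inequalities hold with margin $t^{-1/4}$ under the empirical law of the past estimates. These inequalities involve means of known, uniformly bounded functions. By Hoeffding's inequality and the Borel–Cantelli lemma, w.p.1 only valid candidates pass after some finite time. Also, each valid candidate passes at all sufficiently large times.

In each slot, select the first passing candidate whose $\Phi$ is within $\zeta$ of the best passing value. Idle if none passes. Whenever the selection changes, close all open codewords and restart PSA.

The best passing value is eventually at most $\Phi_0$, and it tends to $\Phi_0$. The selection therefore settles on the first valid candidate with $\Phi\ge\Phi_0-\zeta$. The proof of Theorem 1 applies from any starting slot and any backlog at most $V+1$. There are countably many pairs of a starting slot and a candidate, so its conclusion holds w.p.1 for the final run. The utility is thus at least $\Phi(\mathbf x^*)-\zeta-\sum_sb_s/V$. ∎

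## Appendix B: Two Lemmas for the Converses

Define the *regret* of slot $t$ by
$$e[t]=g(\hat{\mathbf h}[t])-\sum_sw_s\mu_s[t]+\lambda P[t]\ge0.$$

**Lemma 3.** *Every scheme satisfies, w.p.1,*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\Big(e[t]+\sum_sw_s\omega_s[t]\Big)\le\Delta.$$

*Proof.* By (2), rate stability, and (F1),
$$\sum_{t<T}x_s[t]\le Q_s[T]+\sum_{t<T}(X_s[t]-\omega_s[t])=\sum_{t<T}(\mu_s[t]-\omega_s[t])+o(T).$$
Let $x_s^T=\frac1T\sum_{t<T}x_s[t]$. By (10),
$$\sum_sU_s(x_s^T)\le U^*-\lambda P_{av}-Eg+\sum_sw_sx_s^T.$$
Insert the first bound, and use (1) and the strong law for $g(\hat{\mathbf h}[t])$. This gives
$$\sum_sU_s(x_s^T)\le U^*-\frac1T\sum_{t<T}\Big(e[t]+\sum_sw_s\omega_s[t]\Big)+o(1).$$
The limit inferior of the left-hand side is at least $\sum_sU_s(\bar x_s)$. ∎

For a given $\delta$, call a packet to receiver $s$ *regular* if $\hat h_s[t]\in\mathcal H_s$ and $P[t]\ge\delta$. The next lemma shows that a scheme cannot avoid regular packets without regret.

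**Lemma 4.** *Under (A1) and (A2), there are constants $\gamma,\delta,p>0$ and a nonempty set $\mathcal S$ of receivers with $w_s>0$, all independent of the scheme and of $L$, with the following property. For each $s\in\mathcal S$, certain slots can be designated as ticks of $s$, and certain ticks as exposed, so that:*

1. *every packet to $s$ is sent in a tick of $s$, and different receivers have disjoint ticks;*
2. *each tick is exposed with probability $p$, independently of all earlier slots;*
3. *an exposed tick of $s$ with $e[t]<\gamma$ carries a regular packet to $s$;*
4. *w.p.1, at least $(p-\Delta/\gamma)T-o(T)$ packets are sent to $\mathcal S$ before slot $T$.*

*Proof.* In case (A2a), take $\mathcal S=\{s:w_s>0\}$, $\gamma=g/2$, and $p=1$. Choose $\delta$ with $C\delta\max_sw_s\le\gamma$. The conditional law of $h_s$ does not depend on $\hat h_s$, so $\mathcal H_s$ can be the whole space. The ticks of $s$ are the slots with $c[t]=s$, and all of them are exposed. Any slot with $e[t]<\gamma$ has $\sum_sw_s\mu_s[t]>\gamma$. It therefore carries a packet to $\mathcal S$ with $P[t]>\delta$.

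In case (A2b), let $g_{\min}$ be the essential infimum of $g$. There are a receiver $s$ and a number $\gamma>0$ with $\Pr\{g_s\ge g_{\min}+3\gamma\}>0$. This forces $w_s>0$. Every receiver $i$ has $\Pr\{g_i<g_{\min}+\gamma\}>0$, since $g_i\le g$. By independence, the event
$$\mathcal E=\{g_s\ge g_{\min}+3\gamma\}\cap\bigcap_{i\ne s}\{g_i<g_{\min}+\gamma\}$$
has positive probability. Choose $\delta<\Pr(\mathcal E)$ with $w_sC\delta\le\gamma$. Take $\mathcal S=\{s\}$, and let every slot be a tick. Call a tick exposed if $\mathcal E$ occurs and $\hat h_s\in\mathcal H_s$. This has some probability $p>0$. In an exposed tick, regret below $\gamma$ requires $c[t]=s$ and $w_s\mu_s[t]>2\gamma$, so the packet is regular.

In both cases, Lemma 3 shows that at most $\Delta T/\gamma+o(T)$ slots before $T$ have regret at least $\gamma$. This gives property 4. ∎

From now on, $\beta$ and $f$ are constants for which (A1) holds with this $\delta$ for all $s\in\mathcal S$. We write $w_{\min}=\min_{s\in\mathcal S}w_s$.

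## Appendix C: Proof of Theorem 2

Put $\varepsilon=1/(4f)$, $k=\lceil1/\varepsilon\rceil$, and $p_1=p\beta/2$. Fix $s\in\mathcal S$. For a packet to $s$, let $R$ be the residual of its codeword just before the packet. For a new codeword, $R$ is the message size.

Call a tick *costly* if $e[t]\ge\gamma$, or if it closes a codeword of $s$ with waste at least $\varepsilon$. Call it *adverse* if $e[t]\ge\gamma$, or if it carries a packet to $s$ with
$$X_s[t]\notin[0,\varepsilon)\cup[R,R+\varepsilon).$$
By (A1), a regular packet satisfies this condition with conditional probability at least $\beta(1-2f\varepsilon)=\beta/2$. By Lemma 4, each tick is therefore adverse with probability at least $p_1$, given the history up to the preceding tick. If there are only finitely many ticks, we regard the missing ones as adverse, which changes the counts below by $O(1)$.

An adverse tick that is not costly has $\varepsilon\le X_s[t]<R$. It lowers the residual by at least $\varepsilon$ and leaves the codeword open.

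Among the ticks before slot $T$, let $m_c$ be the number that are costly. Let $m_0$ be the number that find no open codeword of $s$, and $m_1$ the number that find an open codeword with residual at most 1.

Starting at a tick counted by $m_1$, a run of $k$ consecutive adverse ticks must contain a costly one. Each costly tick lies in at most $k$ such runs. By (F1),
$$p_1^km_1\le km_c+o(T).$$
An adverse tick counted by $m_0$ is either costly or opens a codeword that survives the tick. If that codeword closes before $T$, its closing tick is counted by $m_1$. Hence
$$p_1m_0\le m_c+m_1+o(T).$$

Every codeword closes in a tick counted by $m_0$ or $m_1$. So at most $C_1m_c+o(T)$ codewords close before $T$, where $C_1$ depends only on $p_1$ and $k$. By the average block-size constraint, receiver $s$ gets at most $C_1Lm_c+o(T)$ packets before $T$.

By Lemma 3, the sum of $m_c$ over $\mathcal S$ is at most $\Delta T/\min(\gamma,\varepsilon w_{\min})+o(T)$. Property 4 of Lemma 4 now gives
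$$p-\frac{\Delta}{\gamma}\le\frac{C_1L\Delta}{\min(\gamma,\varepsilon w_{\min})}.$$
Since $L\ge1$, this implies $\Delta\ge c_0/L$. ∎

## Appendix D: Proof of Theorem 3

We use the following consequence of theorems of Rogozin and Ball; see [11, Theorem 1.2].

**(F3)** If $Z_1,\dots,Z_m$ are independent with densities bounded by $f$, and $\boldsymbol\alpha\ne0$, then $\sum_i\alpha_iZ_i$ has a density bounded by $\sqrt2f/\|\boldsymbol\alpha\|_2$.

Choose $\tau\in(0,1)$ such that
$$\kappa:=1-\frac{\theta(1+2\tau)}{q+1}>0,$$
and put $n=\lfloor\tau L\rfloor$ and $k=\lceil L/n\rceil+1$. For large $L$, the number $k$ is bounded independently of $L$, and $kn\le(1+2\tau)L$.

Divide the packets of each $s\in\mathcal S$ into consecutive *frames* of $n$ packets. The *window* of a frame consists of the frame and the next $L$ packets to that receiver. A codeword that is open during a frame closes within its window. Each packet lies in at most $k$ windows, and each codeword is open during at most $k$ frames.

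Let $F$ be the number of frames, over all $s\in\mathcal S$, whose windows end before slot $T$. The number of packets sent to $\mathcal S$ before $T$ is $nF+o(T)$. It suffices to consider sample paths with $\Delta\le\kappa\gamma p^2/64$, since on the other paths the theorem holds for any smaller constant $c_1$. On these paths, Lemma 4 gives
$$nF\ge pT/2-o(T).\tag{11}$$

### A. Frames with few pulses

Call a frame *quiet* if its receiver sends at most $q$ pulses in its window. By the feedback constraint, the number of frames that are not quiet is at most
$$\frac{k}{q+1}\cdot\frac{\theta}{L}\,nF+o(T)\le(1-\kappa)F+o(T).\tag{12}$$

### B. Frames with many regular packets

Call a frame *rich* if it contains at least $pn/4$ regular packets. Consider the first $n$ ticks after the end of the preceding frame. They occur no later than the end of the present frame, so these sets of ticks are disjoint for different frames.

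By the Chernoff bound, at least $pn/2$ of these ticks are exposed, except with conditional probability at most $e^{-pn/8}$. If that many are exposed and the frame is not rich, then at least $pn/4$ of them have regret at least $\gamma$. By (F1), Lemma 3, and (11), the number of frames that are not rich is, for large $L$, at most
$$e^{-pn/8}F+\frac{4\Delta T}{\gamma pn}+o(T)\le\frac\kappa4F+o(T).\tag{13}$$

### C. Waste in a quiet and rich frame

For $\varepsilon>0$, call a frame *cheap* if the codewords of its receiver that are open during it have total waste less than $\varepsilon\beta pn/16$. We claim that, given the history up to the end of the preceding frame,
$$\Pr\{\text{the window ends, and the frame is quiet, rich, and cheap}\}\le(3L)^q\big(e^{-\beta pn/32}+12f\varepsilon\sqrt n\big).\tag{14}$$

Let $s$ be the receiver, and let $t_0$ be the first slot after the preceding frame. Condition also on all past and future estimates, on all private randomness, and on all channel states of the other receivers. The states $h_s[t]$, $t\ge t_0$, are then independent, each with its conditional law given $\hat h_s[t]$.

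There are at most $(n+L+1)^q\le(3L)^q$ patterns of at most $q$ pulses in the window. Fix one pattern, and run the scheme with the pulses of receiver $s$ replaced by that pattern. The transmitter's decisions in this run do not depend on $h_s[t]$ for $t\ge t_0$. Thus all slots, powers, fractions, message sizes, and closing times in the window are fixed. Discard the pattern if, in this run, the window does not end or the frame is not rich.

For each codeword $j$ that is open during the frame in this run, let $\alpha_j[t]$ be its fractions and $M_j$ its size. Let $A_j=\sum_t\alpha_j[t]X_s[t]$ be the information it collects, computed with the powers of this run. Whenever the actual pulses agree with the pattern, the actual run agrees with this run, and the waste of codeword $j$ is at least
$$\Omega_j':=\min(A_j,|A_j-M_j|).$$
We bound the probability that $\sum_j\Omega_j'<\varepsilon\beta pn/16$. In doing so, we do not condition on the actual pulses.

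Let $G$ be the set of slots of the frame that carry a regular packet and have $h_s[t]\in\Gamma_s$. By the Chernoff bound, $|G|\ge\beta pn/8$ except with probability at most $e^{-\beta pn/32}$. Condition on such a set $G$ and on the channel states outside it. The variables $X_s[t]$, $t\in G$, remain independent, with densities bounded by $f$.

Put $v_j=\sum_{t\in G}\alpha_j[t]$, so that $\sum_jv_j=|G|$. If $v_j>0$, the vector $(\alpha_j[t])_{t\in G}$ has Euclidean norm at least $v_j/\sqrt n$. By (F3),
$$\Pr\{\Omega_j'<\varepsilon v_j\}\le4\varepsilon v_j\cdot\frac{\sqrt2f\sqrt n}{v_j}\le6f\varepsilon\sqrt n.$$
By Markov's inequality,
$$\Pr\Big\{\sum_jv_j1_{\{\Omega_j'<\varepsilon v_j\}}\ge\frac{|G|}2\Big\}\le12f\varepsilon\sqrt n.$$
Outside this event, $\sum_j\Omega_j'\ge\varepsilon|G|/2\ge\varepsilon\beta pn/16$. A union bound over the patterns proves (14).

### D. Completion of the proof

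Take
$$\varepsilon=\frac{\kappa}{96f(3L)^q\sqrt n}.$$
For large $L$, the right-hand side of (14) is at most $\kappa/4$. The event in (14) is determined within $k$ frames. By (F1), at most $\kappa F/4+o(T)$ frames are quiet, rich, and cheap. Together with (12) and (13), this shows that at least $\kappa F/2-o(T)$ frames are not cheap.

Each codeword is counted in at most $k$ frames. By (11),
$$\sum_{t<T}\sum_{s\in\mathcal S}\omega_s[t]\ge\frac1k\cdot\frac{\kappa F}{2}\cdot\frac{\varepsilon\beta pn}{16}-o(T)\ge\frac{\kappa\beta p^2}{64k}\,\varepsilon T-o(T).$$
Lemma 3 gives $\Delta\ge w_{\min}\kappa\beta p^2\varepsilon/(64k)$. Since $k$ is bounded and $n\le L$, this is at least $c_1L^{-q-1/2}$. ∎

## References

[1] Y. Sun, C. E. Koksal, S.-J. Lee, and N. B. Shroff, "Network control without CSI using rateless codes for downlink cellular systems," in *IEEE INFOCOM*, 2013; arXiv:1404.6688.

[2] Y. Sun, C. E. Koksal, K.-H. Kim, and N. B. Shroff, "Scheduling of multicast and unicast services under limited feedback by using rateless codes," arXiv:1404.6683, 2014.

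[3] G. Caire and D. Tuninetti, "The throughput of hybrid-ARQ protocols for the Gaussian collision channel," *IEEE Trans. Inf. Theory*, vol. 47, no. 5, pp. 1971–1988, 2001.

[4] L. Szczecinski, C. Correa, and L. Ahumada, "Variable-rate retransmissions for incremental redundancy hybrid ARQ," arXiv:1207.0229, 2012.

[5] H. Yang, R. C. Yavas, V. Kostina, and R. D. Wesel, "Incremental redundancy with ACK/NACK feedback at a few optimal decoding times," arXiv:2205.15399, 2022.

[6] M. Jabi, A. El Hamss, L. Szczecinski, and P. Piantanida, "Multi-packet hybrid ARQ: Closing gap to the ergodic capacity," arXiv:1412.8555, 2014.

[7] K. F. Trillingsgaard and P. Popovski, "Generalized HARQ protocols with delayed channel state information and average latency constraints," arXiv:1801.07096, 2018.

[8] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

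[9] R. J. Aumann, "Integrals of set-valued functions," *J. Math. Anal. Appl.*, vol. 12, pp. 1–12, 1965.

[10] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, no. 1, pp. 100–118, 1975.

[11] M. Rudelson and R. Vershynin, "Small ball probabilities for linear images of high dimensional distributions," *Int. Math. Res. Not.*, 2015; arXiv:1402.4492.
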